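# The Detection Boundary for Change-Points With Multivariate Repeated Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

When each of $n$ individuals is measured $\ell\ge2$ times in $d$ dimensions, a change may affect any feature of an $\ell d$-dimensional distribution. For densities of smoothness $s$, general nonparametric theory guarantees detection only for changes of size $n^{-2s/(4s+\ell d)}$. We show that this curse of dimensionality in $\ell$ disappears when the measurements are i.i.d. given the individual. With no rank or parametric assumption on the population of individuals, the minimax detection boundary is $n^{-\gamma}$, where
$$
\gamma=\min\left\{\frac{s}{2s+d},\ \frac{4s+(\ell-2)d}{8s+4(\ell-1)d}\right\}.
$$
The exponent does not depend on $\ell$ when $s\le d/2$, and it exceeds $1/4$ otherwise. The bounds match up to constants, apart from a logarithm at $s=d/2$. For $\ell=3$, smoothness is also assumed for a fourth, unobserved measurement. The optimal scan has an analytical $p$-value that is valid in finite samples under every distribution. A polynomial-time version attains the boundary up to a logarithm when $d\ge4s$.

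## 1 Introduction

Nonparametric change-point detection asks whether, and where, the distribution of a sequence changes, without specifying the form of the change. Widely used procedures are based on interpoint distances (Matteson and James, 2014) or similarity graphs (Chen and Zhang, 2015; Chu and Chen, 2019). All such procedures are limited by dimension. For Hölder densities of smoothness $s$ in $D$ dimensions, the smallest uniformly detectable $L_2$ difference has order $n^{-2s/(4s+D)}$ (Ingster, 1987; Arias-Castro et al., 2018). The change-point estimator of Madrid Padilla et al. (2023) is guaranteed to work above $n^{-s/(2s+D)}$, up to logarithms.

Han, Zhang and Song (2025), building on Zhang et al. (2022), studied sequences in which every individual contributes $\ell$ measurements. They observed that averaging the measurements, or concatenating them into one vector, can hide changes in within-individual variation. Their test combines within-individual and between-individual edge counts, and is consistent when at least one of three limiting edge-count signals is present.

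This leaves open how small a change can be detected when it may involve any aspect of the measurements. Averaging misses some changes altogether, while the guarantee for concatenation, with $D=\ell d$, worsens with every additional measurement.

Repeated measures have structure that concatenation ignores. In random-effects models, including those simulated by Han et al. (2025), each individual has its own distribution and the measurements are independent draws from it. By de Finetti's theorem, this is the same as saying that they could be continued to an infinite exchangeable sequence.

Mixtures of product distributions are known to permit fast estimation when they have few components (Rabani et al., 2014; Vandermeulen and Ledent, 2021; Chhor et al., 2024; Tang et al., 2026). The same holds when their weights decay and their components are smooth at prescribed rates (Vandermeulen, 2023). A general population of individuals satisfies neither assumption. To our knowledge, no improvement on the $\ell d$-dimensional testing rate was known for it.

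### 1.1 Our Contributions

We determine the detection boundary for a general population, assuming only that the joint density is smooth. The densities of individuals need not be smooth or bounded. The boundary is $n^{-\gamma}$ in both $L_2$ and total variation, with
$$
\gamma=\begin{cases}\dfrac{s}{2s+d}, & s\le d/2,\\[2ex] \dfrac{4s+(\ell-2)d}{8s+4(\ell-1)d}, & s>d/2.\end{cases}\tag{1}
$$
For every $\ell\ge3$, $s$ and $d$, this improves the classical rate by a power of $n$; see Table 1. When $s<d/2$, detecting an arbitrary change in $\ell$ measurements requires the same order of sample size as for two. This holds even for changes that leave the law of every $\ell-1$ measurements intact.

**Table 1.** Exponents of the detection boundary for Lipschitz densities ($s=1$).

| | $\ell=2$ | $\ell=5$ | $\ell=7$ | $\ell\to\infty$ |
|---|---|---|---|---|
| $d=1$, unrestricted | 1/3 | 2/9 | 2/11 | 0 |
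| $d=1$, repeated measures | 1/3 | 7/24 | 9/32 | 1/4 |
| $d=4$, unrestricted | 1/6 | 1/12 | 1/16 | 0 |
| $d=4$, repeated measures | 1/6 | 1/6 | 1/6 | 1/6 |

We also construct a polynomial-time test. It learns features from within-individual covariances and uses them to weight between-individual edges.

Section 2 defines the scan statistics. Section 3 gives their calibration, the detection boundary, the polynomial-time test and the localization guarantee. Section 4 discusses what remains open. Proofs are in the supplementary materials below.

## 2 New Scan Statistics

Let $\mathbf y_i=(y_{i1},\dots,y_{i\ell})$, $i=1,\dots,n$, be independent, with $y_{ij}\in\mathcal X=[0,1]^d$ and $\ell\ge2$. Under $H_0$ they share one distribution. Under $H_1$ they have density $f_0$ for $i\le\tau$ and $f_1$ for $i>\tau$. We write $\delta=f_0-f_1$, $\|\cdot\|$ for the $L_2$ norm, and $P_H$ for the orthogonal projection onto a subspace $H$.

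A *population* is a law $\Pi$ on the probability measures $\nu$ on $\mathcal X$. Taking $q$ measurements from a random individual gives the distribution $\int\nu^{\otimes q}\,d\Pi(\nu)$.

Fix $s>0$ and $L>1$. We write $\Pi\in\mathcal M_q$ if this distribution has a density $f^{(q)}_\Pi$ in the usual Hölder ball. That is, its derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and those of the top order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Marginalization gives $\mathcal M_{q+1}\subset\mathcal M_q$.

**Condition 1.** For $i=0,1$, $f_i=f_{\Pi_i}^{(\ell)}$ with $\Pi_i\in\mathcal M_\ell$. If $\ell=3$, then also $\Pi_i\in\mathcal M_4$.

A *window of scale* $m\in\{1,2,4,\dots\}$ is an interval $(t,t+9m]\subset(0,n]$ with $t$ a multiple of $3m$. Pair its first and last thirds:
$$
\mathbf u_i=\mathbf y_{t+i},\qquad \mathbf v_i=\mathbf y_{t+6m+i},\qquad 1\le i\le3m.
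$$
Divide these pairs into three folds $I_1,I_2,I_3$ of size $m$. A *dictionary* is a finite family of finite-dimensional spaces $H$ of piecewise polynomials on $\mathcal X^\ell$, with weights $\pi_H>0$ summing to at most one. It may depend on the data in $I_1$.

For $H$ with orthonormal basis $(e_h)$, let $\mathcal K_H(\mathbf y,\mathbf y')=\sum_he_h(\mathbf y)e_h(\mathbf y')$. Define
$$
\hat\delta_H=\frac1m\sum_{i\in I_2}\{\mathcal K_H(\mathbf u_i,\cdot)-\mathcal K_H(\mathbf v_i,\cdot)\},\qquad D_i=\hat\delta_H(\mathbf u_i)-\hat\delta_H(\mathbf v_i),
$$
$$
Z_H=\frac{\sum_{i\in I_3}D_i}{(\sum_{i\in I_3}D_i^2)^{1/2}},
$$
with $0/0=0$. The numerator is a weighted edge count. Up to the factor $1/m$, it is the total $\mathcal K_H$-weight of same-side edges between folds $I_2$ and $I_3$, minus that of opposite-side edges. The window is *flagged* at level $\alpha\in(0,1)$ if, for some $H$,
$$
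Z_H\ge\sqrt{2\lambda_H},\qquad \lambda_H=\log\frac{n^2}{\alpha m^2\pi_H}.\tag{2}
$$

We now specify the dictionary. Fix an integer $\bar s\ge s$. Let $V_j$ consist of the functions on $\mathcal X$ that are polynomials of degree less than $\bar s$ on each dyadic cube of side $2^{-j}$, so that $\dim V_j\asymp2^{jd}$. Put $W_0=V_0$, $W_j=V_j\ominus V_{j-1}$, $P_j=P_{V_j}$ and $Q_j=P_{W_j}$.

Let $J_m=\lfloor d^{-1}\log_2m\rfloor$. Let $\mathcal N_k$ be a $1/(2\ell)$-net of the unit sphere of $V_k$, of size at most $(1+4\ell)^{\dim V_k}$. The dictionary $\mathcal D_{\rm opt}$ has two kinds of members.

* **Contrast spaces.** For $0\le k\le j\le J_m$ and $g_2,\dots,g_\ell\in\mathcal N_k$, include $V_j\otimes g_2\otimes\cdots\otimes g_\ell$ with weight $2^{-j-k-3}|\mathcal N_k|^{1-\ell}$.

* **One coarse space.** Let $m_*=m/\log(n/m)$, and let $R\ge0$ be the least integer with $2^{R(2s+(\ell-1)d)}\ge m_*$. With weight $1/2$, include $B_R=V_R\otimes V_R$ if $\ell=2$, and
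$$
B_R=\bigoplus_{k\le j,\ 2j+3k\le5R}W_j\otimes W_k\otimes V_k^{\otimes(\ell-2)}\qquad\text{if }\ell\ge3.
$$

Testing over many subspaces follows Baraud (2002). Splitting and self-normalizing a quadratic statistic follows Kim and Ramdas (2024). Reporting short significant windows follows Fryzlewicz (2024). What is new here is the dictionary and the proof that it captures every change in repeated measures.

## 3 Optimality of the Scan Statistics and the New Test

Constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on $s,\bar s,d,\ell,L,\alpha$ and an error probability $\eta\in(0,1)$.

### 3.1 Analytical $P$-value

Some window is flagged exactly when $p_{\rm scan}\le\alpha$, where
$$
p_{\rm scan}=\min_{\text{windows},\,H}\ \frac{n^2}{m^2\pi_H}\exp\{-(Z_H)_+^2/2\}.
$$

**Theorem 1.** *For any independent sequence and any dictionaries, with probability at least $1-\alpha$ no window whose observations are identically distributed is flagged. In particular, $\mathsf P(p_{\rm scan}\le\alpha)\le\alpha$ under $H_0$.*

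The proof is in Section A.1. It does not use Condition 1, so the level is guaranteed under arbitrary within-individual dependence.

### 3.2 Within-Individual Structure

The joint density, evaluated where two measurements coincide, is a second moment of the individual's density. Smoothness near this diagonal therefore limits how much fine-scale variation the whole population can carry.

**Lemma 1.** *Let $\Pi\in\mathcal M_q$ with $q\ge2$. Then $\Pi$-almost every $\nu$ has a density $p\in L_2$, and for all $j\ge0$,*
$$
\int\|Q_jp\|^2\,\|p\|^{2(q-3)_+}\,d\Pi\le C2^{-js}.
$$

For $q=2$, this is the trace argument familiar from eigenvalue bounds for positive definite kernels (Reade, 1983).

For $k\le j\le J_m$, put
$$
\delta_{jk}=(Q_j\otimes Q_k\otimes P_k^{\otimes(\ell-2)})\delta,
$$
and let $S_{jk}$ be the largest value of $\|P_H\delta\|$ over contrast spaces with indices $(j,k)$.

**Lemma 2.** *Under Condition 1, for $J\le J_m$,*
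$$
\|\delta\|^2\le\ell^2\sum_{k\le j\le J}\|\delta_{jk}\|^2+C2^{-2Js},\tag{3}
$$
$$
\|\delta_{jk}\|^2\le C2^{-(j+k)s/2}S_{jk}.\tag{4}
$$

Both lemmas are proved in Section A.2. Inequality (4) uses the duality behind cut-norm approximation (Frieze and Kannan, 1999). It says that a change cannot be spread thinly over all directions of $L_2(\mathcal X^\ell)$, because some contrast space must see it. The dimension of these spaces, and the logarithm of their number, grow at the rate for a single measurement.

### 3.3 Detection Boundary

Call $\tau$ *isolated at scale* $m$ if the $6m$ observations ending at $\tau$ have density $f_0$ and the next $6m$ have density $f_1$. Other change-points may occur elsewhere. Let $I(\tau,m)$ be the window of scale $m$ with $\tau-6m<t\le\tau-3m$. Its first third has density $f_0$ and its last third has density $f_1$.

**Theorem 2.** *Suppose Condition 1 holds, $\tau$ is isolated at scale $m$, and*
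$$
\|f_0-f_1\|\ge C\left\{\frac{\log(n/m)}{m}\right\}^{\gamma},\tag{5}
$$
*with $\gamma$ as in (1) and $C$ sufficiently large. If $s=d/2$ and $\ell\ge3$, multiply the right side by $\log(em)$. Then the scan with $\mathcal D_{\rm opt}$ flags $I(\tau,m)$ with probability at least $1-\eta$.*

**Theorem 3.** *Fix any $q\ge\ell$. There is $c>0$, which may also depend on $q$, such that the following holds for all large $n$. There is a mixture $\mathbb Q$ of null distributions and, for each $1\le\tau<n$, a mixture $\mathbb Q^\tau$ of alternatives with change-point $\tau$, such that:*

1. *all populations involved belong to $\mathcal M_q$;*
2. *every alternative satisfies $\|f_0-f_1\|_1\ge cn^{-\gamma}$ and $f_{\Pi_0}^{(\ell-1)}=f_{\Pi_1}^{(\ell-1)}$;*
3. $\mathrm{TV}(\mathbb Q,\mathbb Q^\tau)\le\eta$.

*Consequently, every level-$\alpha$ test has power at most $\alpha+\eta$ against one of these alternatives.*

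The proofs are in Sections A.3 and A.4.

Suppose, as in Han et al. (2025), that $x_0n\le\tau\le x_1n$ for fixed $0<x_0<x_1<1$. We can then take $m\asymp n$ in Theorem 2. Since $\|\delta\|_1\le\|\delta\|$, the two theorems identify $n^{-\gamma}$ as the minimax detection boundary in both norms, up to the logarithm at $s=d/2$.

**Remark 1.** For $s<d/2$, the proof does not use $B_R$. With $\bar s=\lceil d/2\rceil$, one test therefore attains the boundary for all such $s$ and all $L$. In this range the constant in (5) is polynomial in $\ell$ and $L$.

**Remark 2.** Occasion effects, such as days of the week, also allow a rate free of $\ell$. Suppose $f_0,f_1$ lie in the Hölder ball and have the form $\int p_1\otimes\cdots\otimes p_\ell\,d\Pi$, with $\int\prod_h\|p_h\|\,d\Pi\le L$. Then the conclusion of Theorem 2 holds with $s/(4s+d)$ in place of $\gamma$. This is shown at the end of Section A.3.

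### 3.4 A Polynomial-Time Test

The dictionary $\mathcal D_{\rm opt}$ has exponential size. For $\ell=2$, the space $B_R$ alone suffices. For $\ell\ge3$, we replace the search by principal components of within-individual covariances.

Dimension reduction from pairs of measurements appears in Rabani et al. (2014). Recursive projection of tensor moments is due to Li and Liu (2022) and Diakonikolas and Kane (2024). Those works treat finite mixtures. Here Lemma 1 takes the place of a bound on the number of components.

**Algorithm 1 (the dictionary $\mathcal D_{\rm spec}$).** Put $a=\lfloor\ell/2\rfloor$ and $b=\ell-1-a$. Take $a$ disjoint groups of $\lfloor m/a\rfloor$ pairs from $I_1$, skipping windows with $m<a$. For each $J=1,\dots,J_m$, do the following.

1. For each $0\le k\le J$, set $r_k=\lceil m^{(1-k/J)/3}\rceil$ and run steps 2–4 for $h=1,\dots,a$.
2. Set $G_{k,1}=W_k$, and $G_{k,h}=E_{k,h-1}\otimes V_k$ for $h>1$. Let $\Phi$ be the vector of an orthonormal basis of $G_{k,h}$, and let $N=\dim G_{k,h}$.
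3. For each individual in group $h$, form the matrix $X=\Phi(y_1,\dots,y_h)\Phi(y_{h+1},\dots,y_{2h})^\top$. Let $\hat\Sigma$ be the symmetric part of the average of $X\,1\{\|X\|_{\rm op}\le\sqrt{mN}\}$.
4. Let $E_{k,h}\subset G_{k,h}$ be spanned by the eigenvectors of the $\min(r_k,N)$ largest eigenvalues of $\hat\Sigma$.
5. With weight $1/J_m$, include
$$
H_J=V_J\otimes\Big(\bigoplus_{k\le J}E_{k,a}\Big)\otimes\Big(\bigoplus_{k\le J}E_{k,b}\Big).
$$

The algorithm uses only the upper bound $\bar s$, and needs neither $s$ nor $L$.

**Theorem 4.** *Let $\ell\ge3$ and $f_i=f^{(\ell)}_{\Pi_i}$ with $\Pi_0,\Pi_1\in\mathcal M_{\ell+1}$. Suppose $\tau$ is isolated at scale $m$ and*
$$
\|f_0-f_1\|\ge C\big(m^{-s/(2s+d)}+m^{-1/6}\big)\log n
$$
*with $C$ sufficiently large. Then the scan with $\mathcal D_{\rm spec}$ flags $I(\tau,m)$ with probability at least $1-\eta$. Counting eigendecompositions at cubic cost, the whole scan takes $O(n^4\log^2n)$ arithmetic operations.*

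The proof is in Section A.5. By Theorem 3, this test is minimax optimal up to a logarithm whenever $d\ge4s$.

### 3.5 Consistency

For a single change-point, let $\hat\tau$ be the midpoint of a shortest flagged window. Under the hypotheses of Theorem 2 or 4, Theorem 1 gives
$$
\mathsf P(|\hat\tau-\tau|\le 9m/2)\ge1-\alpha-\eta.
$$

Suppose that $\tau/n\in[x_0,x_1]$, $s\ne d/2$ and $n^\gamma\|f_0-f_1\|\to\infty$. Then $m$ in Theorem 2 may be an arbitrarily small fixed fraction of $n$. Letting $\alpha\to0$ slowly enough gives $(\hat\tau-\tau)/n\to0$ in probability.

Conversely, Theorem 3 gives $\mathrm{TV}(\mathbb Q^\tau,\mathbb Q^{\tau'})\le2\eta$ for any two locations. Hence no estimator is uniformly consistent at separation $cn^{-\gamma}$.

## 4 Discussion

Conditionally i.i.d. measurements do not carry the statistical cost of their nominal dimension. The behavior of the density where two measurements coincide constrains interactions of every order. This supports the proposal of Han et al. (2025) to use within-individual and between-individual information together, and quantifies the largest possible gain in rate over a Hölder class.

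Three questions remain open. We have not determined the logarithmic factor at $s=d/2$, the boundary over all of $\mathcal M_3$ when $\ell=3$, or the best polynomial-time rate when $d<4s$. We have also not optimized constants, and we make no claim about power in small samples.

## Supplementary Materials

### A.1 Proof of Theorem 1

Fix a window whose observations are identically distributed. Condition on folds $I_1,I_2$ and on the unordered pairs in $I_3$. For each $H$, the nonzero $D_i$ then have fixed magnitudes and independent fair signs, as in Efron (1969). Hoeffding's inequality gives
$$
\mathsf P(Z_H\ge\sqrt{2\lambda_H})\le e^{-\lambda_H}=\alpha\pi_Hm^2/n^2.
$$
There are at most $n/(3m)$ windows of scale $m$. Summing over spaces, windows and dyadic $m\le n$ gives at most $\alpha\sum_m m/(3n)\le\alpha$. ∎

### A.2 Proofs of Lemmas 1 and 2

By scaling, the operators $P_j$ and $Q_j$ are bounded on $L_\infty$ uniformly in $j$. Also, $P_j$ reproduces polynomials of degree less than $\bar s$ on each cube. Taylor's theorem therefore gives, for $g$ in the Hölder ball on $\mathcal X$,
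$$
\|g-P_jg\|_\infty+\|Q_jg\|_\infty\le CL2^{-js}.\tag{6}
$$

*Proof of Lemma 1.* Let $A_i$ be the averaging operator over dyadic cubes of side $2^{-i}$, so that $A_i\nu$ is a histogram density. Then
$$
\int\|A_i\nu\|^2d\Pi=\int(A_i\otimes A_i)f_\Pi^{(2)}(x,x)\,dx\le L.
$$
For fixed $\nu$, the sequence $(A_i\nu)$ is a martingale under Lebesgue measure, so its norms increase. By monotone convergence they are bounded for almost every $\nu$. The martingale then has an $L_2$ limit $p$, which agrees with $\nu$ on all dyadic cubes and hence is its density.

Conditional independence gives, for all $x,y$,
$$
\int\{Q_jp(x)\}^2\{A_ip(y)\}^{q-2}d\Pi=(Q_j\otimes Q_j\otimes A_i^{\otimes(q-2)})f_\Pi^{(q)}(x,x,y,\dots,y).
$$
The right side is at most $C2^{-js}$, by (6) in the first argument and $L_\infty$-boundedness in the others. Integrating over $x$ and $y$ proves the lemma for $q=2,3$.

For $q\ge4$, Jensen's inequality under the probability density $A_ip$ gives
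$$
\int(A_ip)^{q-2}\ge\Big\{\int(A_ip)^2\Big\}^{q-3}.
$$
Insert this in the integrated bound and let $i\to\infty$. ∎

Note that $\|p\|\ge\|p\|_1=1$. Also, for $\Pi\in\mathcal M_\ell$, Fubini's theorem gives
$$
\langle g,f_\Pi^{(\ell)}\rangle=\int\langle g,p^{\otimes\ell}\rangle\, d\Pi\qquad\text{for all }g\in L_2(\mathcal X^\ell).\tag{7}
$$

*Proof of Lemma 2.* Applying (6) in each argument gives $\|\delta-P_J^{\otimes\ell}\delta\|^2\le C2^{-2Js}$. Next,
$$
\|P_J^{\otimes\ell}\delta\|^2=\sum_{j_1,\dots,j_\ell\le J}\|(Q_{j_1}\otimes\cdots\otimes Q_{j_\ell})\delta\|^2.
$$
There are fewer than $\ell^2$ choices for the positions of the largest and second largest indices. Since $\delta$ is symmetric, each choice contributes $\sum_{k\le j\le J}\|\delta_{jk}\|^2$. This proves (3).

Let $S$ be the supremum of $|\langle\delta,g_1\otimes\cdots\otimes g_\ell\rangle|$ over unit vectors $g_1\in V_j$ and $g_2,\dots,g_\ell\in V_k$. Replacing $g_2,\dots,g_\ell$ by net points one at a time gives $S\le S_{jk}+(\ell-1)S/(2\ell)$. Thus $S\le2S_{jk}$. By (7),
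$$
\begin{aligned}
\|\delta_{jk}\|^2&=\int\big\langle\delta,\ Q_jp\otimes Q_kp\otimes(P_kp)^{\otimes(\ell-2)}\big\rangle\,d(\Pi_0-\Pi_1)\\
&\le2S_{jk}\int\|Q_jp\|\,\|Q_kp\|\,\|p\|^{\ell-2}\,d(\Pi_0+\Pi_1).
\end{aligned}
$$
Take $q=\ell$, or $q=4$ if $\ell=3$. In every case $2(q-3)_+\ge\ell-2$. The Cauchy–Schwarz inequality and Lemma 1 then bound the last integral by $C2^{-(j+k)s/2}$. ∎

### A.3 Proof of Theorem 2

**Lemma 3.** *Let $\mathbf u_i\sim f_0$ and $\mathbf v_i\sim f_1$, with $f_0,f_1\le L$. Fix $H$ of dimension $N$ and $\lambda\ge1$. There is $C_0=C_0(L,\eta)$ such that*
$$
m\|P_H\delta\|^2\ge C_0(\sqrt{N\lambda}+\lambda)\tag{8}
$$
*implies $\mathsf P(Z_H\ge\sqrt{2\lambda})\ge1-\eta$.*

*Proof.* For any $g$, the variable $g(\mathbf u_i)-g(\mathbf v_i)$ has mean $\langle g,\delta\rangle$ and second moment at most $4L\|g\|^2$. Put $\theta=\|P_H\delta\|^2$. It follows that $\langle\hat\delta_H,\delta\rangle$ has mean $\theta$ and variance at most $4L\theta/m$, and that $\mathsf E\|\hat\delta_H\|^2\le\theta+4LN/m$.

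Let $C_1=16L/\eta$ and $C_0\ge4C_1$. By the Chebyshev and Markov inequalities, each of the following four bounds fails with probability at most $\eta/4$. For the last two, we condition on $I_2$.
$$
\langle\hat\delta_H,\delta\rangle\ge\theta/2,\qquad \|\hat\delta_H\|^2\le C_1(\theta+N/m),
$$
$$
\sum_{I_3}D_i\ge m\langle\hat\delta_H,\delta\rangle-\sqrt{C_1m}\,\|\hat\delta_H\|,\qquad \sum_{I_3}D_i^2\le C_1m\|\hat\delta_H\|^2.
$$
When all four hold and $C_0$ is large enough,
$$
Z_H\ge\frac{m\theta}{2C_1\sqrt{m\theta+N}}-1\ge\frac{\sqrt{C_0\lambda/2}}{2C_1}-1\ge\sqrt{2\lambda}.\qquad∎
$$

To prove the theorem, suppose that (8), with $\lambda=\lambda_H$, fails for every $H\in\mathcal D_{\rm opt}$. It suffices to show that (5) then fails. We may assume $m_*\ge1$, since $\|\delta\|\le L$.

Put $\beta_{jk}=1+j2^{-k}$. Then $\beta_{jk}\le2+j-k$ and $\sum_{k\le j}\beta_{jk}\le3j+1$. A contrast space with indices $(j,k)$ has
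$$
N\le C2^{jd},\qquad \lambda_H\le C\beta_{jk}2^{kd}\log(n/m).
$$
Hence $S_{jk}^2\le C\beta_{jk}2^{(j+k)d/2}/m_*$, and (4) gives
$$
\|\delta_{jk}\|^2\le C\beta_{jk}\,2^{(j+k)(d-2s)/4}\,m_*^{-1/2}.\tag{9}
$$

*Case $s\le d/2$.* Let $J$ be the largest integer with $2^{J(2s+d)}\le m_*$, so that $J\le J_m$. If $s<d/2$, summing (9) in (3) gives
$$
\|\delta\|^2\le C2^{J(d-2s)/2}m_*^{-1/2}+C2^{-2Js}\le Cm_*^{-2s/(2s+d)}.
$$
If $s=d/2$, it gives $\|\delta\|^2\le C(J+1)^2m_*^{-1/2}$.

*Case $\ell=2$, any $s$.* Here $\dim B_R\le C2^{2Rd}$. By (6) and the failure of (8) for $B_R$,
$$
\|\delta\|^2\le C2^{Rd}/m_*+C2^{-2Rs}\le Cm_*^{-2s/(2s+d)}.
$$

*Case $s>d/2$, $\ell\ge3$.* Write $e=j-k$ and $\varrho=(2s-d)/4>0$. The blocks in $B_R$ are those with $k\le R-2e/5$. Since $2\ell/5>1$,
$$
\dim B_R\le C\sum_{e\ge0}\ \sum_{k\le R-2e/5}2^{d(\ell k+e)}\le C2^{\ell dR}.
$$
These blocks therefore contribute at most $\|P_{B_R}\delta\|^2\le C2^{\ell dR/2}/m_*$ to the sum in (3). By (9), the other blocks contribute at most
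$$
Cm_*^{-1/2}\sum_{e\ge0}(2+e)\sum_{k>R-2e/5}2^{-\varrho(2k+e)}\le Cm_*^{-1/2}2^{-2\varrho R}.
$$
By the choice of $R$, both contributions have order $m_*^{-2\gamma}$. Take $J=J_m$ in (3). The remaining term satisfies $2^{-2Js}\le C/m$, so $\|\delta\|^2\le Cm_*^{-2\gamma}$. ∎

In the setting of Remark 2, the argument for (4) gives $\|P_J^{\otimes\ell}\delta\|^2\le4LS_{JJ}$ without using symmetry. If (8) always fails, then $\|\delta\|^2\le C2^{Jd/2}m_*^{-1/2}+C2^{-2Js}$. Taking $2^J\asymp m_*^{1/(4s+d)}$ proves the remark.

### A.4 Proof of Theorem 3

We use many rare types of individual, each built from random bumps as in Ingster (1987). The types are present under both hypotheses, and only an $\ell$th moment changes. Constants here may depend on $q$, but not on the small parameter $\varepsilon$.

*Step 1: the populations.* Fix a nonzero smooth $\varphi$, compactly supported in $(0,1)^d$, with $\int\varphi=0$ and $|\varphi|\le1$. Put $c_0=\int\varphi^2$. Divide $\mathcal X$ into $K=M^d$ equal cubes, and let $\varphi_1,\dots,\varphi_K$ be copies of $\varphi$ shrunk to these cubes with unchanged height. For $\sigma\in\{\pm1\}^K$, let $g_\sigma=\sum_h\sigma_h\varphi_h$. Then
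$$
\langle g_\sigma,g_{\sigma'}\rangle=c_0\rho,\qquad \rho=K^{-1}\sum_h\sigma_h\sigma'_h.
$$
For independent uniform $\sigma,\sigma'$, the variable $\sqrt K\rho$ is sub-Gaussian with parameter one. Hence $\mathsf Ee^{K\rho^2/4}\le\sqrt2$ and
$$
\mathsf E\big[\rho^{2\ell}e^{K\rho^2/8}\big]\le CK^{-\ell}.\tag{10}
$$

Let $\Lambda$ be the Legendre polynomial of degree $\ell$. For $z\in\{-1,0,1\}$, let $\Gamma_z$ have density $(1+z\Lambda)/2$ on $[-1,1]$. Denote the moments of $\Gamma_0$ by $\mu_k$, so that $\mu_1=0$. By orthogonality, $\Gamma_z$ has the same moments below order $\ell$, and its $\ell$th moment is $\mu_\ell+z\mu'$ for a constant $\mu'>0$.

Put $U_{\sigma,z}=\int(1+\xi g_\sigma)^{\otimes\ell}d\Gamma_z(\xi)-1$. Since $\int g_\sigma=0$, we have $\int U_{\sigma,z}=0$ and
$$
\langle U_{\sigma,z},U_{\sigma',z'}\rangle=\sum_{k=2}^{\ell-1}\binom\ell k\mu_k^2(c_0\rho)^k+(\mu_\ell+z\mu')(\mu_\ell+z'\mu')(c_0\rho)^\ell.\tag{11}
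$$
The absolute value of (11) is at most $2^\ell\rho^2$.

Let $w=\varepsilon\sqrt{K/n}$, and suppose that the integer $r$ satisfies
$$
1\le r\le K^{\ell/2-1},\qquad rw\le\varepsilon M^{-s}.\tag{12}
$$
Given sign vectors $\sigma^1,\dots,\sigma^r$ and $\mathbf z\in\{-1,0,1\}^r$, define the population $\Pi_{\mathbf z}$ as follows. An individual has type $i$ with probability $w$, and then has density $1+\xi g_{\sigma^i}$ with $\xi\sim\Gamma_{z_i}$. With the remaining probability $1-rw$, its density is uniform.

The joint density of $\ell$ measurements is $1+w\sum_iU_{\sigma^i,z_i}$, and that of $\ell-1$ measurements does not depend on $\mathbf z$. Derivatives of $(1+\xi g_\sigma)^{\otimes q}$ of order $k\le\lceil s\rceil$ are bounded by $CM^k$, so its Hölder norm is at most $CM^s$. By (12), $\Pi_{\mathbf z}\in\mathcal M_q$ for small $\varepsilon$.

Draw all $\sigma^i$, and signs $\zeta_1,\dots,\zeta_r$, independently and uniformly. Let $\mathbb Q_i$ be the resulting law of the data when the population is $\Pi_{\mathbf 0}$ up to $\tau$ and $\Pi_{(\zeta_1,\dots,\zeta_i,0,\dots,0)}$ afterwards. Then $\mathbb Q=\mathbb Q_0$ is a mixture of nulls and does not depend on $\tau$.

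*Step 2: reduction to one type.* Let $w'=w/\{1-(r-1)w\}\le2w$. For $\iota\in\{0,1\}$, define the density
$$
\psi_\iota=\mathsf E_{\sigma,\zeta}\prod_{t\le\tau}\{1+w'U_{\sigma,0}(\mathbf y_t)\}\prod_{t>\tau}\{1+w'U_{\sigma,\iota\zeta}(\mathbf y_t)\}.
$$
Fix $i$ and apply the following randomization to a sample from $\psi_\iota$. First draw the parameters of all types other than $i$, as under $\mathbb Q_i$. Then, independently with probability $(r-1)w$, replace each individual by one of a uniformly chosen other type, using that type's law at the given time.

This randomization sends $\psi_0$ to $\mathbb Q_{i-1}$ and $\psi_1$ to $\mathbb Q_i$. It cannot increase total variation, so the triangle inequality gives
$$
\mathrm{TV}(\mathbb Q_0,\mathbb Q_r)\le r\|\psi_1-\psi_0\|.\tag{13}
$$

*Step 3: the bound for one type.* Let $(\sigma',\zeta')$ be an independent copy of $(\sigma,\zeta)$. By (11),
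$$
\langle\psi_\iota,\psi_{\iota'}\rangle=\mathsf E\big[(1+x)^\tau(1+x+y)^{n-\tau}\big],
$$
where
$$
x=w'^2\langle U_{\sigma,0},U_{\sigma',0}\rangle,\qquad y=w'^2(c_0\rho)^\ell\{(\mu_\ell+\iota\zeta\mu')(\mu_\ell+\iota'\zeta'\mu')-\mu_\ell^2\}.
$$
Both $|x|$ and $|x+y|$ are at most $2^\ell w'^2\rho^2$. Moreover, $|y|\le2w'^2|\rho|^\ell$ and $\mathsf E(y\mid\sigma,\sigma')=0$.

Expand to second order in $y$. The linear term has mean zero, so
$$
|\langle\psi_\iota,\psi_{\iota'}\rangle-\langle\psi_0,\psi_0\rangle|\le2n^2w'^4\,\mathsf E\big[\rho^{2\ell}\exp(2^\ell nw'^2\rho^2)\big].
$$
Since $nw'^2\le4\varepsilon^2K$, (10) bounds this by $C\varepsilon^4K^{2-\ell}$ for small $\varepsilon$. Thus $\|\psi_1-\psi_0\|\le C\varepsilon^2K^{1-\ell/2}$. By (12) and (13), $\mathrm{TV}(\mathbb Q_0,\mathbb Q_r)\le C\varepsilon^2$. Fix $\varepsilon$ so that this is at most $\eta/2$.

*Step 4: separation.* Under $\mathbb Q_r$ we have $f_1-f_0=w\mu'T$, where $T=\sum_i\zeta_ig_{\sigma^i}^{\otimes\ell}$. The variable $\|T\|^2$ has mean $c_0^\ell r$ and, by (10), variance at most $Cr^2K^{-\ell}$. Also $\mathsf E\|T\|_4^4\le3r^2$.

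Hölder's inequality gives $\|T\|_1\ge\|T\|^3/\|T\|_4^2$. Hence, for large $K$, with probability at least $1-\eta/2$,
$$
\|f_0-f_1\|_1\ge cw\sqrt r=c\varepsilon\sqrt{rK/n}.
$$
Let $\mathbb Q^\tau$ be $\mathbb Q_r$ with the parameters conditioned on this event. Then $\mathrm{TV}(\mathbb Q,\mathbb Q^\tau)\le\eta$.

It remains to choose $M$ and $r$:

* If $s\le d/2$, take $M=\lfloor n^{1/(2s+d)}\rfloor$ and $r=1$.
* If $s>d/2$, take $M=\lfloor n^{1/(2s+(\ell-1)d)}\rfloor$ and $r=\lfloor K^{\ell/2-1}\rfloor$.

In both cases (12) holds, $K\to\infty$, and $\sqrt{rK/n}\asymp n^{-\gamma}$. ∎

### A.5 Proof of Theorem 4

Since $\|\delta\|\le L$, we may assume that $m$ exceeds a large constant. Let $J$ be the largest integer with $2^{J(2s+d)}\le m$. For this $J$, uniformly in $k\le J$,
$$
r_k\asymp(m2^{-k(2s+d)})^{1/3}.\tag{14}
$$

*Step 1: estimating the covariances.* Fix $k$ and $h$, and condition on the groups before $h$. Note that $N\le Cr_k2^{kd}\le Cm^{4/3}$. Because $2h\le\ell$, the average of the untruncated matrices $X$ has mean
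$$
\Sigma=\frac12\int\phi_p\phi_p^\top\,d(\Pi_0+\Pi_1),\qquad \phi_p=\int\Phi\,p^{\otimes h}.
$$
This matrix is positive semidefinite. Lemma 1 with $q=\ell+1$ gives
$$
\operatorname{tr}\Sigma\le\int\|Q_kp\|^2\|p\|^{2(h-1)}d(\Pi_0+\Pi_1)\le C2^{-ks}.
$$

We control the estimation error by truncation, in the spirit of Minsker (2018). The density of $2h$ measurements is at most $L$, and $\int|\Phi|^2=N$. Hence $\mathsf EXX^\top$ and $\mathsf EX^\top X$ have norm at most $LN$. With $B=\sqrt{mN}$ and unit vectors $u,v$, the truncation bias satisfies
$$
\mathsf E\big[|u^\top Xv|\,1\{\|X\|_{\rm op}>B\}\big]\le\frac LB\int|u^\top\Phi|\,|\Phi|\int|v^\top\Phi|\,|\Phi|\le\frac{LN}B.
$$

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) states that independent centered $N\times N$ matrices $Y_i$ of norm at most $2B$ satisfy
$$
\mathsf P\Big(\big\|\textstyle\sum_iY_i\big\|_{\rm op}\ge x\Big)\le2N\exp\Big(-\dfrac{x^2/2}{\varsigma^2+2Bx/3}\Big),
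$$
where $\varsigma^2$ is the larger of the norms of $\sum_i\mathsf EY_iY_i^\top$ and $\sum_i\mathsf EY_i^\top Y_i$. Apply it to the centered truncated matrices, with $\varsigma^2\le2mLN$ and $x=C\sqrt{mN}\log m$. A union bound shows that, with probability at least $1-\eta/2$,
$$
\|\hat\Sigma-\Sigma\|_{\rm op}\le C\sqrt{N/m}\,\log m\qquad\text{for all }k,h.
$$
We work on this event from now on.

Let $\Delta_{k,h}$ be the projection onto $G_{k,h}\ominus E_{k,h}$. By Weyl's inequality and (14),
$$
\|\Delta_{k,h}\Sigma\Delta_{k,h}\|_{\rm op}\le\frac{\operatorname{tr}\Sigma}{r_k}+2\|\hat\Sigma-\Sigma\|_{\rm op}\le Cm^{-1/3}2^{k(d-s)/3}\log m.\tag{15}
$$

*Step 2: the signal in discarded directions.* Let $\chi=(Q_j\otimes\Delta_{k,h}\otimes\mathrm{Id})\delta$. Regard $\chi$ as a Hilbert–Schmidt operator acting on functions of arguments $2,\dots,h+1$. By (7),
$$
\|\chi\|^2=\int\big\langle\chi(\Delta_{k,h}p^{\otimes h}),\ Q_jp\otimes p^{\otimes(\ell-1-h)}\big\rangle\,d(\Pi_0-\Pi_1).
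$$
The definition of $\Sigma$ and Lemma 1 give, respectively,
$$
\int\|\chi(\Delta_{k,h}p^{\otimes h})\|^2d(\Pi_0+\Pi_1)\le2\|\chi\|^2\,\|\Delta_{k,h}\Sigma\Delta_{k,h}\|_{\rm op},
$$
$$
\int\|Q_jp\|^2\|p\|^{2(\ell-1-h)}d(\Pi_0+\Pi_1)\le C2^{-js}.
$$
By the Cauchy–Schwarz inequality and (15), $\|\chi\|^2\le C2^{-js}m^{-1/3}2^{k(d-s)/3}\log m$. Therefore
$$
\begin{aligned}
\mathcal E&:=\sum_{k\le j\le J}\sum_{h\le a}\|(Q_j\otimes\Delta_{k,h}\otimes\mathrm{Id})\delta\|^2\\
&\le Cm^{-1/3}\log m\sum_{k\le J}2^{k(d-4s)/3}\le C(m^{-1/3}+2^{-2Js})\log^2m.
\end{aligned}\tag{16}
$$

*Step 3: the signal retained in $H_J$.* Let $T_{k,h}$ and $T'_{k,h}$ be the projections onto $W_k\otimes V_k^{\otimes(h-1)}$ and $E_{k,h}$, respectively. Argue as for (3). Move the largest index to the first position, and then move the largest index in each of the remaining groups of $a$ and $b$ arguments to the front of its group. This gives
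$$
\|P_J^{\otimes\ell}\delta\|^2\le\ell ab\sum_{j\le J}\ \sum_{k,k'\le j}\|(Q_j\otimes T_{k,a}\otimes T_{k',b})\delta\|^2.
$$
In the positive semidefinite order,
$$
T_{k,a}\otimes T_{k',b}\preceq T'_{k,a}\otimes T'_{k',b}+(T_{k,a}-T'_{k,a})\otimes T_{k',b}+T_{k,a}\otimes(T_{k',b}-T'_{k',b}),
$$
and by construction
$$
T_{k,h}-T'_{k,h}=\sum_{i\le h}\Delta_{k,i}\otimes P_k^{\otimes(h-i)}.
$$
The projections $Q_j\otimes T'_{k,a}\otimes T'_{k',b}$ have mutually orthogonal ranges inside $H_J$. For the other two terms, use $\sum_kT_{k,h}\preceq\mathrm{Id}$ and the symmetry of $\delta$. We obtain
$$
\|\delta\|^2\le C\big(\|P_{H_J}\delta\|^2+\mathcal E+2^{-2Js}\big).\tag{17}
$$

*Step 4: power.* We have $\dim H_J\le C2^{Jd}m^{2/3}\log^2m$ and $\lambda_{H_J}\le C\log n$. The right side of (8), divided by $m$, is therefore at most
$$
C2^{Jd/2}m^{-2/3}\log^2n\le C(2^{Jd}/m+m^{-1/3})\log^2n\le C(2^{-2Js}+m^{-1/3})\log^2n.
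$$
Since $2^{-Js}\asymp m^{-s/(2s+d)}$, the separation hypothesis together with (16) and (17) implies (8) for $H_J$. Now apply Lemma 3 conditionally on $I_1$, with error probability $\eta/2$.

*Step 5: cost.* Each window requires $O(\log^2m)$ matrices of order $N=O(m^{4/3})$. With the bases evaluated recursively, forming and diagonalizing one matrix costs $O(mN^2+N^3)=O(m^4)$. The kernel $\mathcal K_{H_J}$ is a product of three kernels, so $Z_{H_J}$ costs a further $O(m^3)$. Summing over the $O(n/m)$ windows of each dyadic scale gives $O(n^4\log^2n)$. ∎
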